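# Tight Regret Bounds for Cumulative-Gain Algorithms: Three Distinct Experts Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with expert advice when the $k$ experts are copies of a few distinct ones. An algorithm that keeps track of the copies has regret $O(\sqrt T)$, whatever $k$ is. We show that no algorithm whose play is a function of the time and the cumulative gains can do this. The family includes multiplicative weights, and following the regularized or perturbed leader, with any schedule fixed in advance. With two distinct experts, the family achieves regret $\sqrt T$. With three, its optimal regret is $(0.406\ldots+o(1))\sqrt{T\ln k}$, and we determine the constant exactly. A large constant number of distinct experts forces regret $(1-\varepsilon)\sqrt{(T\ln k)/2}$, almost as if there were no copies. We also find the exact constant for three distinct experts in the geometric horizon model, for algorithms that depend only on the gaps between experts.

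## 1 Introduction

This paper determines what a learner must pay for duplicated experts if it remembers only their cumulative gains. At each step $t$, a *player* chooses a distribution $p_t$ over $k$ experts, and an *adversary* reveals a gain vector $g_t\in[0,1]^k$. Write $G_t=g_1+\dots+g_t$. In the *finite horizon model* the game lasts $T$ steps, and the regret is
$$\max_{i}G_{T}(i)-\sum_{t=1}^T p_t\cdot g_t .$$
In the *geometric horizon model* the game stops after each step with probability $\delta$, and we take the expected regret at the stopping time.

**Main contribution.** Gravin, Peres and Sivan [10] showed that for even $k$ the optimally tuned Multiplicative Weights Algorithm (MWA) has asymptotic regret exactly $\sqrt{(T\ln k)/2}$. Their adversary advances two halves of the experts alternately and then advances a single expert. This sequence contains only *three distinct experts*, so a player who merged the copies would pay no $\ln k$ at all. We ask whether the loss is caused by the exponential weights or by the use of cumulative gains. We show that the use of cumulative gains already forces it, and we compute its exact cost.

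**Families of algorithms.** Let $\mathbf 1$ be the all-ones vector. We consider

1. $\mathcal A_{\rm gap}$, where $p_t=P(G_{t-1})$ and $P(G+c\mathbf 1)=P(G)$ for all $c$;
2. $\mathcal A_{\rm cum}$, where $p_t=P(G_{t-1},t-1)$;
3. $\mathcal A_{\rm univ}$, the family of all algorithms.

The function $P$ may depend on $k$ and on $T$ or $\delta$. It need not be symmetric, monotone or continuous. The family $\mathcal A_{\rm cum}$ contains all four MWA families of [10], and every regularized or perturbed leader whose regularizers or noise distributions are fixed in advance. By backward induction, it also contains a minimax optimal algorithm for the unrestricted finite horizon game.

**Minimax regret, and notation.** Let $\mathcal D_n$ be the set of gain sequences for which the experts split into at most $n$ *teams*, with teammates receiving equal gains at every step. The player knows $n$ but not the teams. We write $R_{T,k}(\mathcal A,\mathcal D_n)$ for the infimum over $\mathcal A$ of the worst regret on $\mathcal D_n$, and $R_{\delta,k}(\mathcal A,\mathcal D_n)$ for its geometric analogue. In the geometric model we set $T=1/\delta$. Throughout,
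$$L=\ln k,\qquad U=\sqrt{TL},\qquad \beta=\max_{0<a<1}\frac{1-a}{\sqrt{\ln(1/a)}}=0.6381\ldots$$
All asymptotic statements refer to the limit
$$k\to\infty,\qquad T/(\ln k)^5\to\infty .$$
In particular, one may let $T\to\infty$ first.

**What is known, and what to expect?** Gofer, Cesa-Bianchi, Gentile and Mansour [8] showed that $R_{T,k}(\mathcal A_{\rm univ},\mathcal D_n)=O(\sqrt{nT})$. One might expect $\mathcal A_{\rm cum}$ to do as well. With three teams, the vector $G_t$ reveals the teams whenever their totals differ, and the adversary of [10] can be defeated by changing the regularizer. The player lacks information only when two teams are exactly tied. It turns out that these ties constrain its behavior everywhere else.

### 1.1 Main Results

**Finite horizon model.**

1. Two teams are harmless: $R_{T,k}(\mathcal A_{\rm cum},\mathcal D_2)\le\sqrt T$ for all $T$ and $k$ (Claim 1).
2. Three teams force the full order of regret (Theorem 1):
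$$R_{T,k}(\mathcal A_{\rm cum},\mathcal D_3)=\Big(\frac{2\beta}{\pi}+o(1)\Big)\sqrt{T\ln k}.$$
3. A bounded number of teams nearly forces the full constant. For every $\varepsilon>0$ there is an $n$ with $R_{T,k}(\mathcal A_{\rm cum},\mathcal D_n)\ge(1-\varepsilon-o(1))\sqrt{(T\ln k)/2}$ (Theorem 2). This is tight, since MWA guarantees $\sqrt{(T\ln k)/2}$ on all sequences.

**Geometric horizon model.** We show that $R_{\delta,k}(\mathcal A_{\rm gap},\mathcal D_3)=(\beta+o(1))\sqrt{(\ln k)/(2\delta)}$ (Theorem 3).

The lower bounds use binary gains, and the upper bounds hold for gains in $[0,1]$.

### 1.2 Adversarial primitives and families

To *advance* a set of experts is to give gain $1$ to its members and $0$ to the others. We use the two primitives of [10]. A *straight line* advances one set repeatedly, and a *loop* advances a set and then its complement. We combine them in two ways.

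**Cycles.** Take a chain $S_0\supset S_1\supset\cdots$ in which each set is a fraction $a$ of the previous one. Let $V(j)$ be the regret on a long straight line that advances $S_j$. At its end the members of $S_j$ are tied, so a symmetric player puts probability at most $a$ on $S_{j+1}$. Now let $S_{j+1}$ move ahead. A player who reacts quickly is vulnerable to loops, and one who reacts slowly loses during the move.

Descending the whole chain would require $\Theta(\ln k)$ teams. Instead, we return to the all-tied position after one link. The resulting cycle has three teams and can be repeated, so it must inflict almost no net regret. The loss on the link must therefore appear in $V(j+1)-V(j)$. In this way the losses from $\Theta(\ln k)$ different three-team sequences add up on a single straight line.

**Leapfrog.** A player with a clock can change its speed of reaction over time. To handle this, we average over several adversaries stationed along the chain. In each epoch the last one jumps to the front while the others loop. Every stretch of the chain that it jumps over is then tested by a straight line and by a loop in the same epoch.

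### 1.3 Motivation and discussion

1. Cumulative gains are a sufficient statistic for the unrestricted game. Our results show that keeping only this statistic costs an unbounded factor on a very simple class of inputs. Since sequences in $\mathcal D_3$ have rank at most $3$, no regularizer chosen in advance gives regret $O(\sqrt T)$, uniformly in $k$, on gains of rank $3$.
2. The constant in Theorem 1 is $0.574\ldots$ in units of $\sqrt{(T\ln k)/2}$. The lower bound of $0.68$ in [10], for arbitrary or random learning rates, uses three teams. So for large $k$ no schedule makes MWA optimal within $\mathcal A_{\rm cum}$ on $\mathcal D_3$.
3. We do not determine the constant for fixed $n\ge4$. Our lower bounds also do not cover algorithms that store further statistics, such as their own cumulative gain.

**Related Work.** *Classic works:* MWA goes back to Littlestone and Warmuth [12] and Vovk [16]. For the bound $\sqrt{(T\ln k)/2}$ and its asymptotic optimality, see Cesa-Bianchi et al. [4] and the book [5]. The lower bound there uses $k$ independent experts.

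*Recent works:* The unrestricted game with a fixed number of experts is studied in [9, 3], among others. Hazan, Koren, Livni and Mansour [11] obtain regret $O(d\sqrt T)$ on gains of rank $d$, by changing the regularizer in response to the data. The quantile bounds of Chaudhuri, Freund and Hsu [6] are unaffected when all experts are copied equally often, but they still grow with $k$ when the best team is small.

The closest argument to our chain of sets is due to Samakhoana and Grimmer [14], who improve a bound of Epasto et al. [7]. Using nested sets, they show that a convex function that is $1$-smooth in $\ell_\infty$ differs from the maximum by at least $(\beta^2-o(1))\ln k$. Thus the chain and the constant $\beta$ already appear in their work. In our setting no potential, convexity or smoothness is given, the player may depend on time, and its regret is controlled only on $\mathcal D_n$.

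The link between path independence and potentials is familiar from market making [1], and repeated cycles are used to force linear regret on gradient descent in [2, 15]. Our upper bound uses the standard analysis of the regularized leader, starting from an $f$-divergence regularizer of the kind studied in [13].

## 2 Finite horizon

We start with two teams, where ties cause no difficulty.

**Claim 1.** $R_{T,k}(\mathcal A_{\rm cum},\mathcal D_2)\le\sqrt T$.

*Proof.* Suppose one team holds a fraction $w$ of the experts and leads by $d\in\mathbb R$. Give it probability $w+d/\sqrt T$, clipped to $[0,1]$, and spread each team's probability evenly. The rule does not depend on which team we call first, and it is uniform when $d=0$. Hence it is a function of $G$.

This probability is the derivative of $\Phi(d)=\max_{0\le p\le1}[pd-\frac{\sqrt T}2(p-w)^2]$, and it is $T^{-1/2}$-Lipschitz. Since $\Phi(0)=0$, the player's gain in excess of the other team's is at least $\Phi(d_T)-\sqrt T/2$. This is at least $\max(d_T,0)-\sqrt T$. ∎

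**Theorem 1.** $R_{T,k}(\mathcal A_{\rm cum},\mathcal D_3)=(2\beta/\pi+o(1))\sqrt{T\ln k}$.

**Theorem 2.** For every $\varepsilon>0$ there is an $n$ such that $R_{T,k}(\mathcal A_{\rm cum},\mathcal D_n)\ge(1-\varepsilon-o(1))\sqrt{(T\ln k)/2}$.

We prove both lower bounds in this section. The algorithm for Theorem 1 is in Appendix A.

Fix $n$ and an algorithm $P\in\mathcal A_{\rm cum}$ with worst regret $R$ on $\mathcal D_n$. We may assume $R\le U$. Put
$$\omega=(T/L^5)^{1/6},\qquad M=\lceil T/\omega\rceil,\qquad K=\lceil\omega L\rceil .$$
Then $\omega\to\infty$, $T=\omega^6L^5$ and $U=\omega^3L^3$. Consequently
$$M=o(T),\qquad KU=o(M),\qquad 1+\frac TM+\frac UK+\frac{KU^2}{M}=o(U/L). \tag{1}$$

### 2.1 Averaging the algorithm

Call a step *uniform* if its gain vector is $0$ or $\mathbf 1$. Such steps change neither the regret nor the teams. Extend $P$ arbitrarily to all integer arguments, and define
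$$\bar P(G,t)=\mathbf E\big[\Pi^{-1}P(\Pi G+i\mathbf 1,\;t+i+i')\big].$$
Here $\Pi$ is a uniformly random permutation matrix and $i,i'$ are uniform in $\{0,\dots,M-1\}$, all independent. The algorithm $\bar P$ has three properties.

- Its regret is at most $R$ on every sequence with at most $n$ teams and at most $T-2M$ steps. Indeed, this regret is an average of regrets of $P$ on permuted copies of the sequence, padded with uniform steps.
- It gives equal probabilities to tied experts.
- A uniform step changes $\bar P$ by at most $2/M$ in $\ell_1$, because it shifts the range of $i$ or $i'$ by one.

From now on we measure regret against expert $1$, which can only decrease it. A *position* is an integer vector modulo multiples of $\mathbf 1$. We group steps into *rounds* of two steps, numbered from $0$, and expert $1$ gains exactly $1$ in each round. At the start of round $\tau$ in position $x$, the algorithm plays
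$$Q_\tau(x)=\bar P\big(x+(\tau-x_1)\mathbf 1,\,2\tau\big),\qquad\text{where}\quad \|Q_{\tau+1}(x)-Q_\tau(x)\|_1\le 4/M .$$
Write $Q_\tau(x;A)$ for the probability of a set $A$, and $1_A$ for its indicator vector. There are two kinds of round.

- A *move* advances $A$ and then makes the uniform step that completes the round. It leads to $x+1_A$ and has regret $1_A(1)-Q_\tau(x;A)$. The move with $A=\emptyset$ is called *waiting*.
- A *loop* advances $A$ and then its complement. It returns to $x$. Its regret is within $2/M$ of its *value*, defined as $Q_\tau(x+1_A;A)-Q_\tau(x;A)$.

For a path $\gamma$ of moves, let $W_\tau(\gamma)$ be the sum of their regrets, all computed with the same $Q_\tau$. If $\gamma$ has $\ell$ moves and is played from round $\tau$ onward, its actual regret is
$$W_\tau(\gamma)+O(\ell^2/M). \tag{2}$$
A straight line $\gamma$ that advances $A$ from $x$ to $x'$ is reversed by advancing the complement of $A$. The regrets telescope:
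$$W_\tau(\gamma)+W_\tau(\gamma^{-1})=Q_\tau(x';A)-Q_\tau(x;A)\ge-1. \tag{3}$$

### 2.2 Cycles

Fix $a\in(0,1)$ and integers $b\ge y>ab$ with $b\geq1$. For three teams we will take $b=y=1$. Set
$$\rho=\binom by a^y(1-a)^{b-y},\qquad \alpha=\frac{y-ab}{\sqrt{b\ln(1/\rho)}}.$$

**The chain.** Let $S_0$ be the set of all experts. Given $S_j$, choose subsets $A_{j1},\dots,A_{jb}$ in turn. The set $A_{ji}$ takes $\lfloor a|E|\rfloor$ experts from each cell $E$ of the partition of $S_j$ generated by $A_{j1},\dots,A_{j,i-1}$. Let $S_{j+1}$ consist of the experts that lie in exactly $y$ of these $b$ sets.

Rounding changes the size of each final cell by at most $b$, so $|S_{j+1}|\ge\rho|S_j|-b2^b$. Hence $S_N\ne\emptyset$ for some $N=L/\ln(1/\rho)-O(1)$. Label the experts so that $1\in S_N$. The *teams of stage $j$* are the final cells of $S_j$ together with its complement. There are at most $2^b+1$ of them.

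Let $H=O(U/L)$ be a positive integer, to be chosen later. Let $\Lambda_j$ be the straight line from $0$ to $X_j=jH\,1_{S_j}$, and put
$$V_\tau(j)=W_\tau(\Lambda_j),\qquad \Delta_\tau(j)=V_\tau(j+1)-V_\tau(j).$$
Each $\Lambda_j$ has $O(U)$ moves, and $V_\tau(0)=0$.

**Climbs and random loops.** For an integer $0\le h\le H/b$, the *$(j,h)$-climb* starts at $X_j$ and advances each of $A_{j1},\dots,A_{jb}$ for $h$ moves, in that order. Let $x_{id}$ be the position after $d$ moves of its $i$th line.

The *random $(j,h)$-loop* is the loop at $x_{id}$ with set $A_{ji}$. Here $i$ is uniform, and $d\in\{0,\dots,h-2\}$ has probability $(h-1-d)/\binom h2$. Let $\lambda_\tau(j,h)$ be its expected value in round $\tau$. Set $\lambda_\tau(j,h)=0$ for $h\le1$.

**Lemma 1.** Suppose $n\ge2^b+1$. Uniformly in $0\le j<N$, $0\le h\le H/b$ and $0\le\tau\le T/2-2M$,
$$\Delta_\tau(j)+b\binom h2\lambda_\tau(j,h)\ \ge\ (y-ab)h-o(U/L).$$
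In particular, taking $h=0$ gives $\Delta_\tau(j)\ge-o(U/L)$.

*Proof.* Put $p_i(d)=Q_\tau(x_{id};A_{ji})$. At $x_{i0}$, experts in the same cell generated by $A_{j1},\dots,A_{j,i-1}$ are tied. The set $A_{ji}$ contains at most a fraction $a$ of each such cell of $S_j$, so $p_i(0)\le a$. Summation by parts gives
$$\sum_{d=0}^{h-1}p_i(d)=h\,p_i(0)+\sum_{d=0}^{h-2}(h-1-d)\big(p_i(d+1)-p_i(d)\big).$$
Expert $1$ belongs to exactly $y$ of the sets $A_{ji}$. Therefore
$$W_\tau(\text{climb})\ge (y-ab)h-b\binom h2\lambda_\tau(j,h). \tag{4}$$

After the climb, all of $S_{j+1}$ is tied with expert $1$. Every other team of stage $j$ has a height in $[-(j+1)H,\,H]$ relative to expert $1$. Lower these teams to height $-(j+1)H$ one at a time, by advancing their complements. This takes $O(U)$ moves and ends at $X_{j+1}$. Each of these moves advances expert $1$, so it contributes a nonnegative amount to $W_\tau$.

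Let $\gamma$ consist of $\Lambda_j$, the climb, the lowering moves and $\Lambda_{j+1}^{-1}$. It is a cycle through $0$ with $O(U)$ moves, and it uses only the teams of stage $j$. By (3),
$$W_\tau(\gamma)\ge W_\tau(\text{climb})-\Delta_\tau(j)-1. \tag{5}$$

Consider the adversary that waits until round $\tau$ and then plays $\gamma$ a total of $K$ times. By (1) it finishes within $T-2M$ steps. By (2),
$$K\,W_\tau(\gamma)-O(K^2U^2/M)\le R\le U.$$
Thus $W_\tau(\gamma)\le o(U/L)$, by (1). Combining this with (4) and (5) proves the lemma. ∎

### 2.3 The leapfrog adversaries

**Lemma 2.** Fix integers $m\ge w\ge2$ and probability vectors $\mu,\nu\in\mathbb R^m$ with positive entries. If $n\ge(2^b+1)^{\lceil m/w\rceil}$, then
$$R\ \ge\ \Big(\frac\alpha w\sum_{\substack{1\le c<e\le m\\ e-c<w}}\sqrt{\mu_c\nu_e}-o(1)\Big)U .$$

*Proof.* Split the stages $0,\dots,N-1$ into consecutive blocks $J_1,\dots,J_m$ with $|J_c|\sim\mu_cN$. Choose successive intervals of rounds $I_1,\dots,I_m\subset[0,T/2-2M]$, called *epochs*. We take $|I_e|\sim\nu_eT/2$, with gaps of at least $M$ rounds between epochs.

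Let $h_{ce}$ be the largest integer $h$ with $b\binom h2\le|I_e|/|J_c|$. Take $H=b\max_{c,e}h_{ce}=O(U/L)$. Then
$$(y-ab)\,h_{ce}|J_c|\sim\frac{y-ab}{\sqrt b}\sqrt{\mu_c\nu_eNT}\sim\alpha\sqrt{\mu_c\nu_e}\,U. \tag{6}$$

Choose $j_c\in J_c$ and $\tau_e\in I_e$ uniformly and independently. Put $j_c=0$ for $c\le0$. We define $w$ adversaries, one for each residue class modulo $w$. In epoch $e$, let $c$ be the largest member of the adversary's class in $\{1,\dots,e\}$.

1. If there is no such $c$, the adversary waits at $0$.
2. If $c=e$, it *leaps*. Starting in round $\tau_e$, it plays $\Lambda_{j_{e-w}}^{-1}$ and then $\Lambda_{j_e}$.
3. If $c<e$, it is stationed at $X_{j_c}$. With probability $b\binom{h_{ce}}2|J_c|/|I_e|$, it draws a random $(j_c,h_{ce})$-loop and plays it throughout $I_e$. It walks to the loop along the climb just before the epoch, and walks back just after it.

In all other rounds it waits. The gaps leave enough time for the leaps and the walks. Each adversary visits at most $\lceil m/w\rceil$ stages, so every realization lies in $\mathcal D_n$. Hence the $w$ expected regrets sum to at most $wR$.

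By (2) and (3), the leap in epoch $e$ has regret at least $V_{\tau_e}(j_e)-V_{\tau_e}(j_{e-w})-o(U)$. Write this difference as a sum of increments $\Delta_{\tau_e}(j)$. The sum includes every block $J_c$ with $e-w<c<e$. By Lemma 1, the remaining increments total at least $-o(U)$.

Each pair $(c,e)$ with $0<e-c<w$ also occurs in case 3 for exactly one adversary. The walks change its regret by $O(H)=o(U)$. Replacing the regrets of the loops by their values costs $O(T/M)=o(U)$. Adding all contributions,
$$wR\ \ge\sum_{0<e-c<w}\ \frac1{|I_e|}\sum_{\tau\in I_e}\sum_{j\in J_c}\Big[\Delta_\tau(j)+b\binom{h_{ce}}2\lambda_\tau(j,h_{ce})\Big]-o(U).$$
Lemma 1 and (6) finish the proof. ∎

*Proof of the lower bound in Theorem 1.* Take $b=y=1$, and choose $a$ so that $\alpha=\beta$. Take $w=m$, so that three teams suffice, and let
$$\mu_c=\frac2m\cos^2\frac{(2c-1)\pi}{4m},\qquad \nu_e=\frac2m\sin^2\frac{(2e-1)\pi}{4m}.$$
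As $m\to\infty$, the constant in Lemma 2 tends to
$$2\beta\int_0^1\!\!\int_0^v\cos\frac{\pi u}2\,\sin\frac{\pi v}2\,du\,dv=\frac{2\beta}\pi. \qquad ∎$$

*Proof of Theorem 2.* Take $a=1/2$ and $y=\lceil b/2+b^{2/3}\rceil$. By Stirling's formula, $\ln(1/\rho)/b^{1/3}\to2$ as $b\to\infty$. Hence $\alpha\to1/\sqrt2$. Take $m=w^2$, with $\mu$ and $\nu$ uniform. The sum in Lemma 2 has at least $(w-1)(m-w)$ terms, so the constant is at least $\alpha(1-1/w)^2$. Now fix $b$ and $w$ large enough, and put $n=(2^b+1)^w$. ∎

## 3 Geometric horizon

A geometric horizon is memoryless, which makes $\mathcal A_{\rm gap}$ the natural family. The same cycles and the same construction of a regularizer give its exact constant.

**Theorem 3.** $R_{\delta,k}(\mathcal A_{\rm gap},\mathcal D_3)=(\beta+o(1))\sqrt{(\ln k)/(2\delta)}$.

The proof is in Appendix B.

## A Finite horizon: the upper bound in Theorem 1

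We construct one regularizer for each partition into three teams. The regularizers prescribe the same play whenever two teams are tied, so together they define an algorithm in $\mathcal A_{\rm cum}$. The auxiliary notation of Section 2 is not used here.

Fix $\kappa\in(4,2/\beta^2)$ and a Lipschitz function $\vartheta:[0,1]\to(0,\infty)$. Extend it by $\vartheta(u)=\vartheta(0)$ for $u<0$, and put $f(u)=\int_0^u\vartheta$. Implicit constants may depend on $\kappa$ and $\vartheta$, but not on the partition.

### A.1 The regularizer

**The common part.** For a bounded continuous $\phi\ge0$ on $(-\infty,1]$, define $F_\phi$ on $[0,k]$ by
$$F_\phi(1)=F_\phi'(1)=0,\qquad F_\phi''(x)=\frac{\phi(L^{-1}\ln x)}x .$$
Suppose team $i$ holds a fraction $w_i$ of the experts, and let $u_i=L^{-1}\ln(1/w_i)\in[0,1]$. Let $\phi_1(u)=1$ and $\phi_2(u)=\max(u,0)$. For a distribution $p$ on teams, put
$$\Psi_\phi(p)=\sum_iw_iF_\phi(p_i/w_i),\qquad \Psi=\Psi_\vartheta+L^{-3/2}\big(\Psi_{\phi_1}^2+\Psi_{\phi_2}^2\big).$$
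The squared terms will slow down the transfer of probability between teams of very different sizes.

The function $\Psi$ is nonnegative and strictly convex. Its value is unchanged if a team is subdivided and its probability is spread evenly. Integration by parts gives $F_\phi(x)=xF_\phi'(x)+O(1+x)$. Together with $|p_i\ln p_i|\le1$, this yields
$$\Psi_\phi(p)=L\sum_ip_i\int_0^{u_i}\phi+O(1). \tag{7}$$

**The correction.** Now take three nonempty teams with $w_1\ge w_2\ge w_3$, breaking ties by their least members. Let $r_*<1/2$ solve $r_*(1-r_*)=1/\kappa$. Put $r_0=w_3/(w_2+w_3)$ and $r_1=\max(r_0,r_*)\in[r_*,1/2]$. Define $\chi=\max(\tilde\chi,0)$, where
$$\tilde\chi(r)=\frac\kappa2(r-r_1)^2-r\ln\frac r{r_1}-(1-r)\ln\frac{1-r}{1-r_1}.$$
We have $\tilde\chi(r_1)=\tilde\chi'(r_1)=0$ and $\tilde\chi''=\kappa-\frac1{r(1-r)}$. We need three properties.

(a) *$\chi(r_0)=0$.* This is clear if $r_0=r_1$. Otherwise $r_0<r_1=r_*$, and $\tilde\chi$ is concave on $[0,r_*]$.

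(b) *$\chi$ vanishes outside $[\varepsilon_0,1-\varepsilon_0]$, where $\varepsilon_0>0$ depends only on $\kappa$.* Since $\kappa<2/\beta^2$, the definition of $\beta$ gives $\tilde\chi(0)<0$ and $\tilde\chi(1)<0$. Compactness of the range of $r_1$ gives a uniform $\varepsilon_0$.

(c) *$\chi$ has finitely many smooth pieces, its derivative jumps only upward, and $\frac1{r(1-r)}+\chi''(r)\ge\kappa$ on each piece.* The first two statements follow from (b) and the analyticity of $\tilde\chi$. The inequality is an equality on pieces where $\chi=\tilde\chi$, and these cover $[r_*,1-r_*]$. Outside that interval, $\frac1{r(1-r)}\ge\kappa$.

By (b), the functions $\chi,\chi',\chi''$ are uniformly bounded.

Fix a smooth $Z:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Let $\zeta(q)=Z(L^{-1/2}\ln q)$ if $u_2\ge L^{-1/3}$, and let $\zeta\equiv0$ otherwise. Writing $q=p_2+p_3$ and $r=p_3/q$, define
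$$C(p)=\min\{\vartheta(u_2),\vartheta(u_3)\}\;\zeta(q)\,q\,\chi(r),\qquad \psi=\Psi+C,$$
with $C=0$ when $q=0$. Then $C\ge0$, and for large $k$,
$$C(p)=0\quad\text{whenever }p_i/w_i=p_j/w_j\text{ for some }i\ne j. \tag{8}$$
For $\{i,j\}=\{2,3\}$ this is (a). For the other pairs, note that $C(p)>0$ implies
$$p_i/w_i\ge\varepsilon_0\exp(L^{2/3}-2\sqrt L)>3\ge p_1/w_1\qquad(i=2,3).$$
In particular $\psi(w)=0$. By (7),
$$\psi(p)=L\sum_ip_if(u_i)+O(\sqrt L). \tag{9}$$

### A.2 Curvature and regret

To prove an asymptotic bound uniformly over partitions, it suffices to consider sequences of instances along which $(u_1,u_2,u_3)$ converges. Since $w_1\ge1/3$, the limit has the form $(0,\bar u_2,\bar u_3)$, with $\bar u_2\le\bar u_3$. Call the limit *critical* if $\bar u_2=\bar u_3>0$, and set
$$s(p)=\frac{p_2+p_3}{\kappa\,\vartheta(\bar u_3)}\ \text{ in the critical case},\qquad s(p)=\frac1{\vartheta(0)}\ \text{ otherwise}.$$

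**Lemma 3.** Let $\psi''$ denote the second derivative at an interior point $p$, in a direction $z$ with $\sum z_i=0$. There is a constant $c>0$ such that, away from the kinks, for large $k$ and uniformly in $p$, $z$ and $g\in[0,1]^3$,
$$\psi''\ge c\|z\|_1^2,\qquad (z\cdot g)^2\le(s(p)+o(1))\,\psi''.$$
Along any interior segment, $\psi$ has finitely many kinks, all convex. In particular, $\psi$ is strictly convex.

*Proof.* Along a segment, $r$ is monotone or constant, so the statement about kinks follows from (c). Put $\dot q=z_2+z_3$ and $\dot r=(z_3-r\dot q)/q$. Then
$$I:=\sum_i\frac{z_i^2}{p_i}=\frac{z_1^2}{p_1}+\frac{\dot q^2}q+\frac{q\dot r^2}{r(1-r)}\ \ge\ \|z\|_1^2 .$$
With $\theta_i=\vartheta(u_i+L^{-1}\ln p_i)$ we have $\Psi_\vartheta''=\sum_i\theta_iz_i^2/p_i$. Direct differentiation gives
$$(\zeta q\chi)''=\zeta q\chi''\dot r^2+2\zeta'\dot q\,(\dot q\chi+q\chi'\dot r)+\zeta''\dot q^2q\chi .$$
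Both $q\zeta'$ and $q^2\zeta''$ are $O(L^{-1/2})$, so the last two terms are $O(L^{-1/2})I$. On the support of $C$ we also have $\theta_i=\vartheta(u_i)+O(L^{-1/2})$ for $i=2,3$. It follows that
$$(\Psi_\vartheta+C)''\ge\theta_1\frac{z_1^2}{p_1}+\min(\theta_2,\theta_3)\Big[\frac{\dot q^2}q+\Xi\,q\dot r^2\Big]-O(L^{-1/2})I, \tag{10}$$
where $\Xi=\frac1{r(1-r)}+\zeta\chi''$.

By (c), $\Xi\ge4$ always, and $\Xi\ge\kappa$ when $\zeta=1$. By (b), $\Xi$ is then also at least a constant multiple of $\frac1{r(1-r)}$. So the right side of (10) is at least $cI$. Since $(\Psi_\phi^2)''\ge2(\Psi_\phi')^2$, the first inequality follows.

For the second inequality, take any sequence of triples $(p,z,g)$ normalized by $\psi''=1$. Then $I=O(1)$, and we may assume that the triples converge. It suffices to show that $(z\cdot g)^2\le s(p)$ in the limit.

For $\phi\in\{\phi_1,\phi_2\}$, the normalization gives $|\Psi_\phi'|\le L^{3/4}$. Since $|z_i\ln p_i|\le|z_i|/\sqrt{p_i}\le\sqrt I$, we also have
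$$\Psi_\phi'=L\sum_iz_i\int_0^{u_i}\phi+O(1).$$
Thus in the limit $\sum z_i=\sum z_i\bar u_i=\sum z_i\bar u_i^2=0$, where $\bar u_1=0$. By the Vandermonde determinant, $z$ sums to zero over each group of teams with a common $\bar u_i$. There are four cases.

1. If $0<\bar u_2<\bar u_3$, then $z=0$.
2. If $0=\bar u_2<\bar u_3$, then $z_3=0$. As $\theta_1\to\vartheta(0)$, (10) gives $(z\cdot g)^2\le z_1^2\le1/\vartheta(0)$.
3. If $\bar u_3=0$, then every $\theta_i$ tends to $\vartheta(0)$. We have $z=\dot q\,(-1,1-r,r)+q\dot r\,(0,-1,1)$. Hence $(z\cdot g)^2\le2\dot q^2+2q^2\dot r^2$, which is at most $1/\vartheta(0)+o(1)$ by (10).
4. In the critical case, $z_1=0$ and $z_2=-z_3$. Suppose $z_3\ne0$. Since $I=O(1)$, the limits of $p_2$ and $p_3$ are positive. So eventually $\zeta(q)=1$, while $\theta_2,\theta_3\to\vartheta(\bar u_3)$ and $q\dot r\to z_3$. Now (10) gives $(z\cdot g)^2\le z_3^2\le q/(\kappa\vartheta(\bar u_3))$. ∎

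**The algorithm.** Fix positive numbers $\sigma_0\le\sigma_1\le\cdots$. At step $t$:

1. If $G_{t-1}$ has exactly three distinct entries, take its level sets as teams, and let $x\in\mathbb R^3$ be their cumulative gains. Maximize $p\cdot x-\sigma_t\psi(p)$, and spread each $p_i$ evenly over team $i$.
2. Otherwise, maximize $p\cdot G_{t-1}-\sigma_t\Psi(p)$ over distributions on the $k$ experts, treating each expert as a team.

This algorithm lies in $\mathcal A_{\rm cum}$. If $\sigma_t$ is constant, it lies in $\mathcal A_{\rm gap}$.

Consider any sequence in $\mathcal D_3$, subdividing its teams if necessary so that there are exactly three. We claim that the algorithm always plays the maximizer for the regularizer $\psi$ of this partition. This is clear in case 1. In case 2, two teams $i,j$ are tied. By symmetry and strict convexity, the maximizer for $\Psi$ is constant on teams and has $p_i/w_i=p_j/w_j$. By (8) and $C\ge0$, it is also the maximizer for $\psi$.

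**Lemma 4.** Suppose $\sigma_0\to\infty$, and let $p_t$ be the distribution played on the three teams. Uniformly in $t^*$, the regret after $t^*$ steps is at most
$$\sigma_{t^*}L\big(f(\bar u_3)+o(1)\big)+\sum_{t=1}^{t^*}\Big[\frac{s(p_t)+o(1)}{2\sigma_t}-(\sigma_t-\sigma_{t-1})\psi(p_t)\Big].$$

*Proof.* Let $\Phi_t(x)=\max_p[p\cdot x-\sigma_t\psi(p)]$. Maximizers are interior, because $F_\vartheta'(0+)=-\infty$ and the other terms of $\psi$ are convex or Lipschitz. Write $x_t=x_{t-1}+g_t$ for the team totals, and let $p_t+z$ attain $\Phi_t(x_t)$. Since $p_t$ attains $\Phi_t(x_{t-1})$,
$$0\le\Phi_t(x_t)-\Phi_t(x_{t-1})-p_t\cdot g_t\le z\cdot g_t-\frac{\sigma_t}2\inf\psi'',$$
where the infimum is along the segment from $p_t$ to $p_t+z$.

The first inequality of Lemma 3 gives $\|z\|_1=O(1/\sigma_t)=o(1)$. So $s=s(p_t)+o(1)$ along the segment, and the second inequality bounds the right side by $(s(p_t)+o(1))/(2\sigma_t)$. Using $p_t$ as a candidate in $\Phi_{t-1}$ gives
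$$\Phi_t(x_{t-1})\le\Phi_{t-1}(x_{t-1})-(\sigma_t-\sigma_{t-1})\psi(p_t).$$
Sum these bounds over $t$. We have $\Phi_0(0)=0$, and (9) at the vertices gives $\Phi_{t^*}(x)\ge\max_ix_i-\sigma_{t^*}L(f(\bar u_3)+o(1))$. ∎

### A.3 Choice of parameters

Take $\sigma_t=\sqrt{T/L}\;S(t/T)$, where $S$ is positive, increasing and $C^1$ on $[0,1]$, with $S(1)=1$. In the critical case, write $u=\bar u_3$. Up to the error terms, both $s(p)$ and $\psi(p)$ are then proportional to $p_2+p_3\in[0,1]$. So Lemma 4 and (9) bound the regret divided by $U$, up to $o(1)$, by
$$f(u)+\int_0^1\Big[\frac1{2\kappa\vartheta(u)S(v)}-S'(v)f(u)\Big]_+dv. \tag{11}$$
In the other cases the bound is
$$f(1)+\frac1{2\vartheta(0)S(0)}. \tag{12}$$

Fix a small $\varepsilon>0$, and put
$$B=\int_0^{\pi/2-\varepsilon}\cos^2\xi\,d\xi=\int_\varepsilon^{\pi/2}\sin^2\eta\,d\eta,\qquad A=\frac1{B\sqrt{2\kappa}}.$$
Parametrize $u,v\in[0,1]$ by $u=B^{-1}\int_0^\xi\cos^2$ and $v=B^{-1}\int_\varepsilon^\eta\sin^2$. Choose
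$$S(v)=\sin\eta,\qquad \vartheta(u)=\frac{AB}{\cos\xi}+\varepsilon^{-2}\big(1-u/\varepsilon^3\big)_+ .$$
These functions have the required regularity, and $A\sin\xi\le f(u)\le A\sin\xi+\varepsilon$. Hence (11) is at most
$$A\sin\xi+\varepsilon+A\int_0^{\pi/2}\big[\cos\xi\sin\eta-\sin\xi\cos\eta\big]_+\,d\eta=A+\varepsilon .$$
Also, (12) is at most $A+\varepsilon+\varepsilon^2/(2\sin\varepsilon)\le A+2\varepsilon$. As $\varepsilon\to0$ and $\kappa\to2/\beta^2$, we have $B\to\pi/4$ and $A\to2\beta/\pi$. This completes the proof of Theorem 1. ∎

## B Geometric horizon: proof of Theorem 3

### B.1 Lower bound

Take an algorithm in $\mathcal A_{\rm gap}$ with worst expected regret $R\le U$ on $\mathcal D_3$, and average it over permutations only. Use the notation of Section 2, with $b=y=1$ and with $a$ attaining $\beta$. The quantities $Q,W,V,\Delta,\lambda$ no longer depend on $\tau$.

Step $t$ is played with probability $(1-\delta)^{t-1}$. So an initial path $\gamma$ of $\ell$ moves has expected regret $W(\gamma)+O(\delta\ell^2)$ against expert $1$. Since $\delta\le1/M$, estimate (2) holds with $\tau=0$. The proof of Lemma 1 therefore applies.

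Fix $\varepsilon\in(0,1)$. Put $H=\lceil\sqrt{T/(\varepsilon N)}\rceil+1$ and $\tau_0=(N+1)H$. A loop of value $\lambda$, repeated forever from round $\tau_0$, contributes $T_0\lambda+O(1)$ to the expected regret, where
$$T_0=\frac{(1-\delta)^{2\tau_0}}{\delta(2-\delta)}\sim\frac T2 .$$

Let $E_j=\sqrt{1-j/N}$ and $\mu_j=E_j-E_{j+1}$. For $j+1\le(1-\varepsilon)N$, let $h_j$ be the largest integer with $E_{j+1}\binom{h_j}2\le\mu_jT_0$. For larger $j$, let $h_j=0$. Since $\mu_j=1/(N(E_j+E_{j+1}))$, we have $h_j\le H$. Uniformly in the first range of $j$, we also have $E_{j+1}h_j\sim\sqrt{T/(2N)}$.

The adversary picks $j\in\{0,\dots,N-1\}$ with probability $\mu_j$ and plays $\Lambda_j$. With probability $E_{j+1}\binom{h_j}2/(\mu_jT_0)$, it then walks to a random $(j,h_j)$-loop and repeats it from round $\tau_0$ onward. Otherwise it waits. Summation by parts gives $\sum_j\mu_jV(j)=\sum_jE_{j+1}\Delta(j)$. By Lemma 1,
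$$R\ge\sum_jE_{j+1}\Big[\Delta(j)+\binom{h_j}2\lambda(j,h_j)\Big]-o(U)\ge(1-\varepsilon)(1-a)\sqrt{\frac{NT}2}-o(U).$$
Since $(1-a)\sqrt N\sim\beta\sqrt L$ and $\varepsilon$ is arbitrary, the lower bound follows.

### B.2 Upper bound

Run the algorithm of Appendix A with the constant $\sigma_t=\sqrt{T/L}$ and with
$$\vartheta(u)=\frac1{2\sqrt{\kappa(1+\varepsilon-u)}}+\varepsilon^{-2}\big(1-u/\varepsilon^3\big)_+ .$$
Then $f(u)\le\kappa^{-1/2}\big(\sqrt{1+\varepsilon}-\sqrt{1+\varepsilon-u}\big)+\varepsilon$.

Replace $s(p_t)$ in Lemma 4 by its maximum. The bound becomes affine in the stopping time, whose mean is $T$. So the expected regret divided by $U$ is at most $o(1)$ plus
$$\max\Big\{\max_{0\le u\le1}\Big[f(u)+\frac1{2\kappa\vartheta(u)}\Big],\ f(1)+\frac1{2\vartheta(0)}\Big\}\le\sqrt{\frac{1+\varepsilon}\kappa}+2\varepsilon .$$
As $\varepsilon\to0$ and $\kappa\to2/\beta^2$, this tends to $\beta/\sqrt2$, which matches the lower bound. ∎
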